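# THE SUBSAMPLE SENSITIVITY OF OUTLIER REJECTION

Claude

*Autonomous unpublished manuscript*

## Lower bounds for all equivariant algorithms under normal errors

Many regression procedures, including the least trimmed squares, reject $q$ of $n$ observations and apply least squares to the rest. Under normal errors, we bound their sensitivity to the deletion of one observation from below, simultaneously for all regression-equivariant, sign-symmetric rules. Let $\mathcal D$ be the expected sum of Cook's distances, which is of order one for least squares. For a Gaussian design with $p\le n/16$ carriers and $q\le n/2$, every rule solving the normal equations of the least trimmed squares has $\mathcal D\ge q\sqrt p/n^{1+o(1)}$. One such rule attains the order $1+q\sqrt p/n$, up to logarithms, when $p\ge\log^5n$ and $q\le cp/\log^3n$. For deterministic designs whose residual space is a Kashin subspace, $\mathcal D\ge cq/(\sqrt n\log n)$ whenever the rejected residuals stay away from zero. The main tool is an inequality for the influences of regression-invariant statistics, valid for every design.

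*Keywords:* robust regression, least trimmed squares, rejection of outliers, subsample sensitivity, influences, growing dimension

*AMS Subject Classification:* 62J05, 62F35, 62J20, 60E15

## INTRODUCTION AND NOTATIONS

The *least trimmed squares* (LTS) of Rousseeuw [18] coincide with the ordinary least squares computed on a subsample chosen by the data. In his study of their consistency, Víšek [23] names sensitivity to the deletion of observations as a motive for his approach. He also points out that in practice one holds the output of an algorithm, which need not be the exact minimizer. The normal equations of LTS generally have several solutions, so an algorithm has some freedom. We ask whether this freedom can be used to make the estimate as stable as least squares.

Earlier work concerns particular estimators. Hettmansperger and Sheather [12] exhibited the instability of the least median of squares. Víšek [21, 22] studied deletion for $M$-estimators and LTS in a fixed dimension. In a growing dimension, stability under deletion underlies the analysis of convex $M$-estimators by El Karoui [9] and Lei et al. [17]. Iverson et al. [13] study the interplay between accuracy and sensitivity to modified observations. We know of no earlier lower bound that isolates the cost of rejection and covers all algorithms. To state one, we need some notation.

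Consider the model
$$Y=X\beta^0+e,\tag{1}$$
where $X$ is an $n\times p$ matrix. Let $V$ be its column space, $H$ the orthogonal projection on $V$, and $P=I-H$. For $T\subset\{1,\dots,n\}$, the matrix $X_T$ consists of the rows in $T$, and $H_{TT}$ is the corresponding principal submatrix. The restriction of a vector $u$ to $T$, extended by zeros when necessary, is $u_T$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

**Assumptions $\mathcal A$.** The matrix $X$ is deterministic, of rank $p$, with $1\le p<n$. The errors are independent $N(0,\sigma^2)$.

**Definition 1.** A *rejection rule* is a measurable map $y\mapsto S(y)\subset\{1,\dots,n\}$ such that the rows outside $S(y)$ have rank $p$ and
$$S(y+Xb)=S(y)=S(-y)\qquad\text{for all }y,\ b.$$
Its estimate $\hat\beta$ is the least squares estimate from the observations outside $S$. With $r=Y-X\hat\beta$, the *verdict* on observation $j$ is
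$$v_j=\operatorname{sign}(r_j)\,I\{j\in S\}.$$
We put $q=\mathsf E|S|$.

The rule may depend on $X$ in any way, and its running time is unrestricted.

**Definition 2.** Fix $h<n$. A set $S$ of $n-h$ indices is a *root* if the remaining rows have rank $p$ and the residuals of their least squares fit satisfy
$$\max_{j\notin S}|r_j|\le\min_{j\in S}|r_j|.\tag{2}$$
An *LTS rule* is a rejection rule with $|S|=n-h$ which returns a root with probability at least $1-1/n$. A rejection rule has *margin* $a>0$ if, with probability at least $1-2/n$, all rejected observations have $|r_j|\ge a\sigma$.

**Remark 1.** Up to ties, (2) says that $\hat\beta$ solves the normal equations (20) of [23]. The exact minimizer is an LTS rule. So are, for designs in general position, concentration steps iterated to convergence from any equivariant start [3, 19] and the feasible solution algorithm [11]. Randomized algorithms are covered by fixing their random seed.

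For each $\ell$, let $\hat\beta^{(\ell)}$ and $v_j^{(\ell)}$ be the estimate and the verdicts obtained without observation $\ell$. In the lower bounds, they may be *arbitrary* functions of $(Y_i)_{i\ne\ell}$. Put
$$\mathcal N=\frac1n\sum_{\ell=1}^n\mathsf E\,\#\{j\ne\ell:v_j^{(\ell)}\ne v_j\},\qquad 
\mathcal D=\frac1{p\sigma^2}\sum_{\ell=1}^n\mathsf E\|X(\hat\beta-\hat\beta^{(\ell)})\|^2 .$$
Thus $\mathcal N$ is the mean number of verdicts changed by one deletion, and $\mathcal D$ is the expected sum of the distances of Cook [5]. For least squares,
$$\mathcal D=\frac1p\sum_\ell \frac{H_{\ell\ell}}{1-H_{\ell\ell}},$$
which is at most $2$ when all leverages are at most $\frac12$.

The design enters through the number
$$\Lambda=\min\left\{\frac{\|k\|_1}{\|k\|}\ :\ X^{\mathrm T}k=0,\ k\ne0\right\}\in[1,\sqrt n].\tag{3}$$
For typical Gaussian designs, and for typical designs with entries $\pm1$, one has $\Lambda\ge c\sqrt{p/\log(2n/p)}$, see [2, 10, 15]. If $\Lambda\ge\gamma\sqrt n$ for a fixed $\gamma>0$, the residual space $V^\perp$ is called a *Kashin subspace*. This is therefore the typical case when $p$ is proportional to $n$. For smaller $p$ we use a second set of assumptions.

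**Assumptions $\mathcal B$.** The entries of $X$ are independent $N(0,1)$. The errors are independent $N(0,\sigma^2)$ and independent of $X$. Moreover, $p\le n/16$, $n/2\le h<n$, and $n$ exceeds an absolute constant. Definitions 1 and 2 and the quantities $\mathcal N,\mathcal D$ are understood conditionally on $X$.

We prove four results, the last two for all designs outside a set of probability $O(1/n)$.

1. Under $\mathcal A$, every rejection rule has $\mathcal N\ge cq\Lambda/(n\log n)-1$.
2. Under $\mathcal A$, if $V^\perp$ is a Kashin subspace, every rule with a fixed margin has $\mathcal D\ge cq/(\sqrt n\log n)$. Here $c$ depends on $\gamma$ and on the margin.
3. Under $\mathcal B$, every LTS rule has $\mathcal D\ge (q\sqrt p/n)\exp(-C\sqrt{\log n})$.
4. Under $\mathcal B$, if $p\ge\log^5n$ and $q\le cp/\log^3n$, some LTS rule has both $\mathcal N$ and $\mathcal D$ at most $C(1+q\sqrt p/n)\log^4n$.

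In particular, suppose that a fixed fraction of the data is trimmed under $\mathcal B$. Then one deletion moves the estimate of any LTS rule by at least $\sigma p^{3/4}n^{-1-o(1)}$ in root mean square. For least squares the order is $\sigma p^{1/2}n^{-1}$.

The orders have a simple explanation. A deletion moves the other residuals by about $\sigma\sqrt p/n$, so about $q\sqrt p/n$ of them cross a given cutting level. Each crossing affects the fit as much as another deletion. The difficulty is to show that no rule can avoid the crossings or arrange that their effects cancel.

**Remark 2.** Some condition like (3) is necessary, and leverages do not supply it. Take a one-way layout with groups of three, for which $\Lambda=\sqrt2$. In each group, reject the observation farthest from the mean of the other two if that distance exceeds $\sigma$. This rule has margin $1$ and $q$ of order $n$, yet $\mathcal N$ and $\mathcal D$ are bounded. A Gaussian design with $p=n/3$ has nearly the same leverages and falls under the second result.

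In all proofs we take $\beta^0=0$ and $\sigma=1$, without loss of generality. We repeatedly use the volume bound
$$\mathsf P(\|g-x\|\le\varepsilon\sqrt m)\le(2\varepsilon)^m\qquad\text{for }g\sim N(0,I_m),\ x\in R^m.\tag{4}$$

## INSTABILITY OF VERDICTS

Let $\mathsf E_\ell$ denote integration over $e_\ell$ alone, and put $D_\ell f=f-\mathsf E_\ell f$. The first lemma says that a regression-invariant statistic must have large total influence.

That symmetry can force large influences is known for permutation groups, see Kahn et al. [14] and Bourgain and Kalai [4]. Influences in Gaussian space were studied by Keller et al. [16]. Our smoothing step follows the usual semigroup method, see Cordero-Erausquin and Ledoux [6]. Here the symmetry is translation along $V$.

**Lemma 1.** Let Assumptions $\mathcal A$ hold. Let $f:R^n\to[-1,1]$ be measurable, with $f(y+Xb)=f(y)$ for all $y,b$. Put $J=\sum_\ell\mathsf E|D_\ell f(e)|$. Then
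$$\operatorname{var}f(e)\le C\,\frac{\log n}{\Lambda}\,J+Cn^{-3}.$$

P r o o f. Write $e=W_1$, where $W$ is a standard Wiener process in $R^n$. For $t<1$ put $f_t(y)=\mathsf Ef(y+\sqrt{1-t}\,g)$, with $g$ standard normal. Let $s=n^{-9}$. Since $f_t(W_t)$ is a martingale, Itô's formula gives
$$\operatorname{var}f(e)=\int_0^{1-s}\mathsf E\|\nabla f_t(W_t)\|^2\,\mathrm dt+\mathsf E\big[f(W_1)-f_{1-s}(W_{1-s})\big]^2.\tag{5}$$

*The integral.* We have
$$\nabla f_t(y)=(1-t)^{-1/2}\,\mathsf E\big[g\,f(y+\sqrt{1-t}\,g)\big],$$
so $\|\nabla f_t\|\le(1-t)^{-1/2}$. Since $f_t$ is invariant along $V$, its gradient lies in $V^\perp$. By (3),
$$\|\nabla f_t\|^2\le\Lambda^{-1}(1-t)^{-1/2}\|\nabla f_t\|_1 .\tag{6}$$
Take $g=(W_1-W_t)/\sqrt{1-t}$. The function $\mathsf E_\ell f$ does not depend on coordinate $\ell$, so
$$\partial_\ell f_t(W_t)=(1-t)^{-1/2}\,\mathsf E[g_\ell\,D_\ell f(e)\mid W_t].$$
Given $e$, the variable $g_\ell$ is normal with mean $\sqrt{1-t}\,e_\ell$ and variance $t$. Hence
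$$\mathsf E\|\nabla f_t(W_t)\|_1\le\frac J{\sqrt{1-t}}+\sum_\ell\mathsf E|e_\ell D_\ell f|\le\frac J{\sqrt{1-t}}+4J\sqrt{\log n}+2n^{-7},$$
where we split at $|e_\ell|=4\sqrt{\log n}$. By (6), the integral in (5) is at most $CJ\Lambda^{-1}\log n+Cn^{-7}$.

*The remainder.* The conditional expectation is the best predictor, and the density of $W_{1-s}$ is at most twice the standard normal density $\varphi$. Thus the last term of (5) is at most
$$2\,\mathsf E[f(e+\sqrt s\,g)-f(e)]^2,\tag{7}$$
where now $g$ is independent of $e$.

Put $G=f\sqrt\varphi$, and let $\mu$ have density $|\hat G|^2$, with the unitary Fourier transform. Then $\mu(R^n)\le1$ and
$$d(x)^2:=\|G(\cdot+x)-G\|_{L^2}^2=2\int(1-\cos k^{\mathrm T}x)\,\mathrm d\mu(k).$$
Since $\|\sqrt\varphi(\cdot+x)-\sqrt\varphi\|_{L^2}\le\|x\|/2$, we have
$$\mathsf E[f(e+x)-f(e)]^2\le2d(x)^2+\tfrac12\|x\|^2.\tag{8}$$
For the same reason, $d(x)\le\|x\|/2$ for $x\in V$. If $x$ is parallel to the $\ell$th axis, the decomposition $f=D_\ell f+\mathsf E_\ell f$ gives
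$$d(x)^2\le8\,\mathsf E(D_\ell f)^2+\tfrac12\|x\|^2\le16\,\mathsf E|D_\ell f|+\tfrac12\|x\|^2.$$
Average the first of these bounds on $d$ over $x=n^{-2}Hg$, and the second over the axial shift of size $n^{-2}g_\ell$. We obtain
$$\mu\{\|Hk\|>n^2\}\le Cn^{-3},\qquad\mu\{|k_\ell|>n^2\}\le C\big(\mathsf E|D_\ell f|+n^{-4}\big).\tag{9}$$

Suppose that $\|k\|\ge6n^3$ and $\|Hk\|\le n^2$. Let $m$ be the number of coordinates with $|k_\ell|>n^2$. Then
$$\Lambda(\|k\|-n^2)\le\|Pk\|_1\le\sqrt m\,\|k\|+2n^3,$$
so $\sqrt m\ge\Lambda-\frac12\ge\Lambda/2$. Summing the second bound of (9) over $\ell$ and adding the first, we get
$$\mu\{\|k\|\ge6n^3\}\le CJ\Lambda^{-2}+Cn^{-3}.$$
Consequently
$$\mathsf E\,d(\sqrt s\,g)^2=2\int\big(1-\exp(-s\|k\|^2/2)\big)\,\mathrm d\mu\le36sn^6+CJ\Lambda^{-2}+Cn^{-3}.$$
Together with (7) and (8), this finishes the proof. □

**Remark 3.** Apart from the logarithm, Lemma 1 is sharp for every design. Let $k$ be a unit vector attaining (3), and let $f(y)=\operatorname{sign}(k^{\mathrm T}y)$. Resampling $e_\ell$ changes $f$ with probability $\pi^{-1}\arccos(1-k_\ell^2)\le|k_\ell|$. Thus $J\le2\Lambda$, while $\operatorname{var}f=1$.

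For a given $\ell$, let $Y'$ be obtained from $Y$ by replacing $e_\ell$ with an independent copy. Primes mark quantities computed from $Y'$ by the same rule. Put
$$F_\ell=\{j\ne\ell:v_j\ne v_j'\},\qquad\Delta_\ell=X(\hat\beta-\hat\beta'),\qquad\bar F=\frac1n\sum_\ell\mathsf E|F_\ell|.$$

**Theorem 1.** Under Assumptions $\mathcal A$, every rejection rule satisfies
$$2\mathcal N+1\ \ge\ \bar F+1\ \ge\ c\,\frac{q\Lambda}{n\log n}.$$

P r o o f. Each $v_j$ is odd and invariant along $V$. Almost surely, no rejected residual vanishes. Hence $\mathsf Ev_j=0$ and $\sum_j\operatorname{var}v_j=q$. Further, $\mathsf E|D_\ell v_j|\le2\mathsf P(v_j\ne v_j')$. Summing Lemma 1 over $j$ gives
$$q\le C\,\frac{n\log n}\Lambda(\bar F+1)+Cn^{-2}.$$
The last term can be absorbed, because $\Lambda\le\sqrt n$. Finally, $v_j^{(\ell)}$ is the same for $Y$ and $Y'$. Therefore $\mathsf P(v_j\ne v_j')\le2\mathsf P(v_j\ne v_j^{(\ell)})$, and $\bar F\le2\mathcal N$. □

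## SENSITIVITY OF ESTIMATES

It remains to show that the changed verdicts cannot compensate each other. The next lemma reduces this to a comparison of two samples.

**Lemma 2.** Let Assumptions $\mathcal A$ hold, and let $0<\kappa\le1$. Suppose that for each $\ell$, with probability at least $1-5/n$,
$$\|\Delta_\ell\|^2\ge\kappa\,\frac pn\,|F_\ell|.\tag{10}$$
Then $\mathcal D\ge c\kappa q\Lambda/(n\log n)$. Even without (10), $\mathcal D\ge1$.

P r o o f. Given the observations other than the $\ell$th, the estimates $\hat\beta$ and $\hat\beta'$ are independent and identically distributed, while $\hat\beta^{(\ell)}$ is fixed. Hence
$$\mathcal D\ge\frac1{2p}\sum_\ell\mathsf E\|\Delta_\ell\|^2.\tag{11}$$
By equivariance, $X\hat\beta(e)=He+X\hat\beta(Pe)$, and the two summands are independent. The total variance of $X\hat\beta$ is thus at least $p$. The Efron–Stein inequality [8] and (11) give $\mathcal D\ge1$.

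Under (10), inequality (11) also gives $\mathcal D\ge\frac\kappa2(\bar F-5)$. Averaging the two bounds with weights $\frac34$ and $\frac14$ yields $\mathcal D\ge\frac\kappa8(\bar F+1)$. Now apply Theorem 1. □

**Lemma 3.** Suppose that all rejected residuals, for both $Y$ and $Y'$, are at least $a>0$ in absolute value. Suppose also that $\|Hu\|^2\ge\lambda\|u\|^2$ for all $u$ supported by $T=F_\ell\cup\{\ell\}$. Then $4\|\Delta_\ell\|^2\ge\lambda a^2|F_\ell|$.

P r o o f. The normal equations on the retained set give $X\hat\beta=H(Y-r_S)$. Thus $\Delta_\ell=Hu$, where
$$u=(Y-r_S)-(Y'-r'_{S'}).$$
An index $j\notin T$ is either retained in both samples, and then $u_j=0$, or rejected in both, and then $u_j=(\Delta_\ell)_j$. Hence
$$\|Hu_T\|\le\|\Delta_\ell\|+\|u-u_T\|\le2\|\Delta_\ell\|.$$
For $j\in F_\ell$ the verdicts differ, so $|u_j|\ge a$. The claim follows. □

For $r\in R^n$, let $\theta(r)$ denote the $h$th smallest of the numbers $|r_j|$.

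**Assertion 1.** If $h-p\ge\gamma n$ with $\gamma>0$, there is $a=a(\gamma)>0$ such that, with probability at least $1-2^{-n}$, the residuals of every root satisfy $\theta(r)\ge a$. In particular, every LTS rule has margin $a$.

P r o o f. For a fixed retained set of full rank, the residual sum of squares is $\chi^2_{h-p}$. By (4), it is below $a^2n$ with probability at most $(2a/\sqrt\gamma)^{h-p}$. This is at most $4^{-n}$ for small $a$. There are at most $2^n$ sets, and for a root the residual sum of squares is at most $n\theta(r)^2$. □

**Theorem 2.** Let Assumptions $\mathcal A$ hold, and let $\Lambda\ge\gamma\sqrt n$ with $\gamma>0$. Every rejection rule with margin $a$ satisfies
$$\mathcal D\ge c(\gamma,a)\,\frac q{\sqrt n\,\log n}.$$
If also $h-p\ge\gamma n$, this holds for every LTS rule, with a constant depending only on $\gamma$.

P r o o f. Since $\mathcal D\ge1$, we may assume $\gamma^2n\ge8$. Put $\lambda=\gamma^2/4$ and $m=\lfloor\lambda n\rfloor$. For a unit vector $k\in V^\perp$ and $|T|\le m$,
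$$\gamma\sqrt n\le\|k\|_1\le\sqrt m+\sqrt n\,\|k_{T^c}\|,$$
so $\|k_T\|^2\le1-\lambda$. Thus $\|Pu\|^2\le(1-\lambda)\|u\|^2$ for $u$ supported by $T$. Equivalently,
$$\|Hu\|^2\ge\lambda\|u\|^2\quad\text{if $u$ has at most $m$ nonzero coordinates.}\tag{12}$$

Fix $\ell$, and assume that the margin holds for $Y$ and $Y'$. This excludes probability at most $4/n$. If $|F_\ell|<m$, Lemma 3 gives (10).

If $|F_\ell|\ge m$, one of the sets $S\cap S'$, $S\setminus S'$, $S'\setminus S$ contains $m_1=\lceil m/3\rceil$ elements of $F_\ell$. In the first case these residuals change sign, so $\|\Delta_\ell\|^2\ge4a^2m_1$.

For the other two cases we use a union bound. Fix deterministic sets $S,S'$ whose complements have full rank. Suppose, by symmetry, that $S\setminus S'$ contains a set $T$ of size $m_1$ with $\ell\notin T$. Condition on all errors outside $T$, including the new copy of $e_\ell$. The first fit is then fixed. The second is a fixed vector plus $XA^{-1}X^{\mathrm T}e_T$, where $A$ is the Gram matrix of the rows outside $S'$. Since $A\preceq X^{\mathrm T}X$, inequality (12) gives
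$$\|XA^{-1}X^{\mathrm T}u\|\ge\|Hu\|\ge\sqrt\lambda\,\|u\|$$
for $u$ supported by $T$. The event that the fits differ by at most $\varepsilon\sqrt n$ therefore confines $e_T$ to a ball of radius $2\varepsilon\sqrt{n/\lambda}$. By (4), its probability is at most $8^{-n}$ for a suitable $\varepsilon=\varepsilon(\gamma)>0$. There are at most $4^n$ pairs $(S,S')$.

Thus, outside a further event of probability $2^{-n}$, the inequality $|F_\ell|\ge m$ implies $\|\Delta_\ell\|^2\ge c(\gamma,a)\,n$. As $|F_\ell|\le n$, this again gives (10). Lemma 2 and Assertion 1 conclude the proof. □

When $p$ is much smaller than $n$, a union over all subsets is too costly. We shall instead show that no root has many residuals close to its cutting level. The following observation explains why this helps.

**Assertion 2.** Let $|S|=|S'|$, and let $E$ be a set of indices. Suppose that, outside $E$, we have $|r_j|\ge\theta$ on $S$ and $|r_j|\le\theta$ off $S$, and that the same holds for $r',S',\theta'$. If $|r_j-r_j'|\le\delta$ outside $E$, then
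$$|S\triangle S'|\le2|E|+2\,\#\{j:\big||r_j|-\theta\big|\le\delta\}.$$

P r o o f. If $\theta'\ge\theta$, each $j\in S'\setminus S$ outside $E$ has $\theta-\delta\le|r_j|\le\theta$. If $\theta'<\theta$, each $j\in S\setminus S'$ outside $E$ has $\theta\le|r_j|\le\theta+\delta$. The two set differences have equal size. □

The next lemma is an elementary first-moment count, in the spirit of the Kac–Rice method used for smooth losses in [1].

**Lemma 4.** Let Assumptions $\mathcal B$ hold. Let $U\subset R^n$ be a Borel set invariant under multiplication by positive numbers, and let $g\sim N(0,I_n)$. The expected number of roots with residual vector in $U$, averaged over both $X$ and $e$, is at most $C^p\,\mathsf P(g\in U)^{1/2}$.

P r o o f. Fix a retained set $K$ of size $h$. Let $b$ be its least squares estimate, $r$ its residual vector, and $Z=\|b\|^2$.

By rotational invariance, the direction of $r_K$ is uniform and independent of $(\|r_K\|,b)$. The variable $\|r_K\|^2$ is $\chi^2_{h-p}$ and independent of $b$. Given the observations in $K$, the other residuals are independent $N(0,1+Z)$. Finally, $Z$ has Hotelling's distribution $\chi^2_p/\chi^2_{h-p+1}$, with density
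$$\pi(z)=\frac{\Gamma(\frac{h+1}2)}{\Gamma(\frac p2)\Gamma(\frac{h-p+1}2)}\,z^{p/2-1}(1+z)^{-(h+1)/2}.$$

Hence $r/\sqrt{1+Z}$ differs in law from $g$ only through the squared length of its $K$-part. Write $\chi_m$ for the density of $\chi^2_m$. That squared length has density
$$\chi_{h-p}(x)\int_0^\infty(1+z)^{(h-p)/2}\exp(-xz/2)\,\pi(z)\,\mathrm dz\le\chi_{h-p}(x)\,\frac{\Gamma(\frac{h+1}2)}{\Gamma(\frac{h-p+1}2)}\Big(\frac2x\Big)^{p/2}.$$
By the duplication formula, the right side equals
$$\chi_h(x)\,\frac{\Gamma(h)}{\Gamma(h-p)}\,x^{-p}\le\chi_h(x)\,(h/x)^p.$$

Now sum over $K$. Almost surely, exactly one $K$ indexes the $h$ smallest $|g_j|$. Let $Q$ be the sum of their squares. The expected number in question is therefore at most
$$\mathsf E\big[(h/Q)^p\,I\{g\in U\}\big].$$
By (4) and $n\le2h$,
$$\mathsf P(Q\le xh)\le2^n(2\sqrt x)^h\le(64x)^{h/2}.\tag{13}$$
Since $2p\le h/4$, this gives $\mathsf E(h/Q)^{2p}\le2\cdot64^{2p}$. The Cauchy–Schwarz inequality finishes the proof. □

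Put
$$L=\exp\sqrt{\log n},\qquad w_0=\frac p{nL},\qquad B(r,w)=\#\{j:\big||r_j|-\theta(r)\big|\le w\,\theta(r)\}.$$

**Corollary 1.** Let Assumptions $\mathcal B$ hold, with $p\ge L^2$. With joint probability at least $1-n^{-3}$, the residuals of every root satisfy
$$B(r,w_0)\le\frac{Cp}{\sqrt{\log n}},\qquad B(r,w)\le C(p+nw)\quad\text{for all }w\ge w_0.\tag{14}$$

P r o o f. For $w\le\frac12$ we have $\mathsf P(\,||g_1|-x|\le wx)\le Cw$, uniformly in $x>0$. Since $\theta(g)$ is one of the $|g_j|$,
$$\mathsf P(B(g,w)>k)\le n\binom nk(Cw)^k.$$
By Lemma 4, some root has $B(r,w)>k$ with probability at most $C^p\sqrt n\,(Cnw/k)^{k/2}$.

Let $M$ be a large absolute constant. For $w=w_0$ take $k=\lceil Mp/\sqrt{\log n}\rceil$, so that $Cnw_0/k\le L^{-1/2}$. For dyadic $w\in[w_0,\frac12]$ take $k=\lceil M(p+nw)\rceil$. In each case the probability is at most $\exp(-p)$, and there are $O(\log n)$ cases. Monotonicity gives the remaining $w\le\frac12$. For $w>\frac12$ the bound is trivial. □

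**Theorem 3.** Let Assumptions $\mathcal B$ hold. With probability at least $1-C/n$, the design is such that every LTS rule satisfies
$$\mathcal D\ge\frac{q\sqrt p}n\,\exp\big(-C\sqrt{\log n}\big),\qquad q=n-h.$$

P r o o f. For $p<L^2$ the claim follows from $\mathcal D\ge1$. Let $p\ge L^2$. By Markov's inequality, we may fix a design which has the properties of Lemma A.1 and for which, with conditional probability at least $1-1/n$, all roots satisfy (14) and $\theta(r)\ge a$. Here $a$ is the absolute constant given by Assertion 1.

Fix $\ell$. With probability at least $1-4/n$, the rule returns such a root for both $Y$ and $Y'$. We verify (10) on this event.

Let $E$ consist of $\ell$ and the indices of the $\lceil p/\log n\rceil$ largest absolute coordinates of $\Delta_\ell$. By Lemma A.1 (a) and (b), every $j\notin E$ satisfies
$$|r_j-r_j'|=|(\Delta_\ell)_j|\le\delta:=C\|\Delta_\ell\|\sqrt{\frac{\log n}n}.$$
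Put $w=\delta/a$. If $w<2$, a residual rejected in both samples can change sign only for $j\in E$. Assertion 2 then gives
$$|F_\ell|\le3|E|+2B(r,w).\tag{15}$$

Suppose first that $w\le w_0$. By (14) and (15), $|F_\ell|+1\le Cp/\sqrt{\log n}$. Lemma A.1 (d) and Lemma 3 yield $\|\Delta_\ell\|^2\ge L^{-C}(p/n)|F_\ell|$.

Suppose next that $w>w_0$. Then $|F_\ell|\le C(p+nw)\le CLnw$. This follows from (14) and (15) if $w<2$, and from $|F_\ell|\le n$ otherwise. Therefore
$$\|\Delta_\ell\|^2\ge\frac{c\,nw^2}{\log n}\ge\frac{c\,w_0}{\log n}\,nw\ge\frac c{L^2\log n}\cdot\frac pn\,|F_\ell|.$$

In both cases (10) holds with $\kappa=L^{-C}$. Lemma 2 and Lemma A.1 (f) conclude the proof. □

**Remark 4.** The quantity $p\sigma^2\mathcal D$ is the expected trace, in the metric $X^{\mathrm T}X$, of the jackknife covariance estimate centred at $\hat\beta$, apart from the factor $1-1/n$. Suppose that an LTS rule trims a fixed fraction and has risk $\mathsf E\|X(\hat\beta-\beta^0)\|^2=O(p\sigma^2)$. Under the conditions of Theorem 3, this jackknife overstates the risk by a factor of at least $\sqrt p\,n^{-o(1)}$.

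## ATTAINABILITY OF THE BOUNDS

Consider the rule which rejects the $q=n-h$ observations with the largest absolute least squares residuals, breaking ties by index. Trimming by a preliminary fit is classical, see Ruppert and Carroll [20]. After a deletion we apply the same rule with the same $h$.

**Theorem 4.** Let Assumptions $\mathcal B$ hold, with $p\ge\log^5n$. With probability at least $1-C/n$, the design is such that this rule has the following properties.

(i) $\mathcal D\le C(1+q\sqrt p/n)\log^4n$.

(ii) If $q\le c_0p/\log^3n$, where $c_0>0$ is a small absolute constant, then it is an LTS rule, and $\mathcal N$ satisfies the same bound.

P r o o f. We work on the event of Lemma A.1. Every other event discarded below has joint probability $O(n^{-10})$. Put $\tau=p/n$, $z=Pe$ and $K=S^c$. Let $\theta$ now be the $q$th largest $|z_j|$.

*The preliminary residuals.* The direction of $z$ is uniform, and $\|z\|^2$ is $\chi^2_{n-p}$. We may therefore assume that $z=\rho g$, with $g$ standard normal and $\rho\in[\frac12,2]$. Using (13), we may also assume
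$$\|z\|_\infty\le C\sqrt{\log n},\qquad cn\le\|z_K\|^2\le\|z\|^2\le Cn,\qquad\theta\ge c.\tag{16}$$

Deleting observation $\ell$ changes $z_j$ by $H_{j\ell}z_\ell/P_{\ell\ell}$. By Lemma A.1 (e), this is at most $\omega=C\sqrt p\,(\log n)/n$ in absolute value.

By Chernoff's bound on a grid of quantiles, every interval of mass $\pi$ under the law of $|g_1|$ contains at most $C(n\pi+\log n)$ of the $|g_j|$. Similarly, the mass to the right of $\theta/\rho$ is at most $C(q+\log n)/n$. The hazard rate of $|g_1|$ at $x$ is at most $1+x$, and $\omega\sqrt{\log n}\le1$. Hence at most $C(q\omega\sqrt{\log n}+\log n)$ of the $|z_j|$ lie within $\omega$ of $\theta$.

Let $S_\ell$ consist of $\ell$ and the $q-1$ observations rejected after its deletion. Assertion 2, with $E=\{\ell\}$, gives
$$|S\triangle S_\ell|\le m:=C(1+q\sqrt p/n)\log^{3/2}n.\tag{17}$$

*The final residuals.* Put
$$u=r-z=Hr_S=X(X_K^{\mathrm T}X_K)^{-1}X_S^{\mathrm T}z_S.$$
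By Lemma A.1 (a) and (c), $\|u\|\le C\|z_S\|$. Decompose
$$u=\alpha_1z_S+\alpha_2z_K+\xi_S+\xi_K,$$
where $\xi_S$ is supported by $S$ and orthogonal to $z_S$, and $\xi_K$ is supported by $K$ and orthogonal to $z_K$.

Given $z$, the law of $H$ is invariant under conjugation by orthogonal maps fixing $z$. Such a map, if it preserves the coordinate space of $S$, transforms $u$ by the same map. Hence $\xi_S$ and $\xi_K$ are rotationally invariant in spaces of dimensions $q-1$ and $h-1$. Concentration on the sphere gives
$$\|\xi_S\|_\infty\le C\|\xi_S\|\sqrt{\frac{\log n}q},\qquad\|\xi_K\|_\infty\le C\|\xi_K\|\sqrt{\frac{\log n}n}.\tag{18}$$
By (16), $|\alpha_1|+|\alpha_2|\le C$. It follows that $\|r\|_\infty\le C\log n$.

*Proof of (i).* With $K_\ell=S_\ell^c$, we have
$$\hat\beta^{(\ell)}-\hat\beta=(X_{K_\ell}^{\mathrm T}X_{K_\ell})^{-1}X^{\mathrm T}(r_{K_\ell}-r_K).$$
The last vector is supported by $S\triangle S_\ell$. Since $m\log n\le Cp$, inequality (17) and Lemma A.1 (a)–(c) give
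$$\|X(\hat\beta^{(\ell)}-\hat\beta)\|^2\le C\tau m\log^2n.\tag{19}$$
Outside a set of designs of probability $O(n^{-2})$, the discarded events have conditional probability at most $n^{-8}$. On those events the left side of (19) is at most $C\|e\|^2$, so their contribution is negligible by the Cauchy–Schwarz inequality. Summing over $\ell$ proves (i).

*Proof of (ii).* Put $\eta=\sqrt{q\log n/p}$, so that $\eta\log n\le\sqrt{c_0}$. The identity $r=z+Hr_S$ gives $r_S=P_{SS}^{-1}z_S$. By Lemma A.1 (e),
$$\|P_{SS}^{-1}-(1-\tau)^{-1}I\|\le C\tau\eta.$$
Therefore
$$\alpha_1\ge\tau/2,\qquad\|\xi_S\|\le C\tau\eta\|z_S\|,\qquad\|\xi_K\|\le\|Hr_S\|\le C\sqrt\tau\,\|z_S\|.$$
Since $u\perp z$, we have $\alpha_2=-\alpha_1\|z_S\|^2/\|z_K\|^2$, which lies in $[-1,0]$ by (16). Both norms in (18) are at most $C\tau\eta\log n\le C\tau\sqrt{c_0}$. For small $c_0$, consequently,
$$\min_{j\in S}|r_j|\ge(1+\tau/2)\theta-C\tau\sqrt{c_0}>\theta+C\tau\sqrt{c_0}\ge\max_{j\in K}|r_j|.$$
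Thus $S$ is a root.

Finally, a verdict outside $S\triangle S_\ell$ can change only if the fitted value moves by at least $\theta\ge c$. By (17) and (19), at most $Cm\log^2n$ verdicts change. This proves the bound on $\mathcal N$. □

Consider Gaussian designs with $p$ a fixed fraction of $n$, at most $1/16$. Theorems 2 and 4 then give a threshold: an LTS rule as stable as least squares, up to powers of $\log n$, exists exactly when $q$ is at most $\sqrt n$, up to powers of $\log n$.

Some questions remain. When a fixed fraction is trimmed, the rule of Theorem 4 has the order of our lower bound but need not return a root. We have not shown that an LTS rule attains the bound in that range. Nor have we determined the sensitivity of the exact minimizer, which may be larger. All our bounds concern expectations under normal errors.

## APPENDIX

**Lemma A.1.** Let $X$ have independent $N(0,1)$ entries, with $\log^5n\le p\le n/16$. Fix $M\ge1$, and put $\tau=p/n$ and $L=\exp\sqrt{\log n}$. For large $n$, the following hold with probability $1-O(n^{-10})$.

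(a) All singular values of $X$ lie in $[\frac12\sqrt n,\,2\sqrt n]$.

(b) $\|X_T\|^2\le C(p+|T|\log n)$ for every $T$.

(c) $X_K^{\mathrm T}X_K\succeq cnI$ whenever $|K|\ge n/2$.

(d) $\|Hu\|^2\ge L^{-C(M)}\tau\|u\|^2$ whenever $u$ has at most $Mp/\sqrt{\log n}$ nonzero coordinates.

(e) $\|H_{TT}-\tau I\|\le C\tau\sqrt{|T|\log n/p}$ whenever $|T|\le p/\log n$.

(f) $\Lambda\ge c\sqrt{p/\log n}$.

P r o o f. The singular values of an $m\times k$ Gaussian matrix, $m\ge k$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$, see [7]. This gives (a) and, by a union bound, (b).

For (c), use (a), an $\varepsilon/2$-net of the unit sphere of $R^p$, and (4). The probability that (a) holds and some $X_K$ has a singular value below $\varepsilon\sqrt n$ is at most $2^n(C/\varepsilon)^p(C\varepsilon)^{n/2}$. This is at most $2^{-n}$ for small $\varepsilon$.

For (d), put $k=\lfloor Mp/\sqrt{\log n}\rfloor\le p/2$. By (b), $\|X_T\|\le C\sqrt{p\log n}$ for $|T|=k$. Use a net of mesh $\varepsilon/(C\sqrt{\log n})$ on each coordinate sphere, together with (4). The probability that (b) holds and some unit vector with at most $k$ nonzero coordinates has $\|X^{\mathrm T}u\|\le\varepsilon\sqrt p$ is at most
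$$n^k\big(C\sqrt{\log n}/\varepsilon\big)^k(4\varepsilon)^p\le\big(CL^M\sqrt{\varepsilon\log n}\big)^p.$$
This is at most $\exp(-p)$ for $\varepsilon=L^{-2M-2}$. It remains to note that $\|Hu\|^2\ge\|X^{\mathrm T}u\|^2/(4n)$ by (a).

For a fixed unit vector $u$, the standard concentration bound for a random projection is
$$\mathsf P\big(|\,\|Hu\|^2-\tau|>\varepsilon\tau\big)\le2\exp\big(-cp\min\{\varepsilon,\varepsilon^2\}\big).$$
A union over $\frac14$-nets, with at most $(9n)^k$ points in total for $|T|=k$, gives (e), as in [2].

Assertion (f) is a weak form of the theorem of Kashin [15] and Garnaev and Gluskin [10]. It states that, with probability at least $1-2\exp(-cp)$, all $k$ with $X^{\mathrm T}k=0$ satisfy $\|k\|\le C\sqrt{\log(2n/p)/p}\,\|k\|_1$. See also [2]. □
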